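# Simultaneous Confidence Bands for the Nonlinear Part of a Regression with Omitted Nonstationary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the model $Y_t=g(X_t)+\sigma(X_t)e_t+U_t$, in which $U_t$ collects omitted variables and may be correlated with the regressor. Neither $U_t$ nor its increments need be stationary, ergodic or weakly dependent. The main assumptions are that $X_t$ recurs about as often as a random walk, and that it contains an unobserved unit root component whose shocks have at most a short-lived effect on the increments of $U_t$. We also require moments of all orders, bounded first and $\beta$th derivatives of $g$, and nondegenerate independent noise with a bounded Lipschitz scale. The affine part of $g$ is not identified. We construct bands for the deviation of $g$ from its least squares line, simultaneously over as many as $n$ intervals in $[-n^{1/2-\epsilon},n^{1/2-\epsilon}]$ with lengths between $1$ and $D\le n^{1/6-\epsilon}$. The coverage is asymptotically exact, and the width can be brought within an arbitrarily small power of $n$ of $n^{-\beta/(4\beta+2)}+D^{3/2}n^{-1/4}$. A lower bound shows that this order cannot be improved by more than a logarithmic factor.

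**Key words and phrases:** Endogeneity, integrated process, maximum deviation, minimax rate, multiplier bootstrap, omitted variables, simultaneous confidence bands.

## 1. Introduction

A basic question about two trending series is whether their relation is linear and, if not, what shape it has. Li, Liu, Wang and Wu (2017) addressed it by constructing a simultaneous confidence band (SCB) in the model

$$Y_t=g(X_t)+\sigma(X_t)e_t,\tag{1.1}$$

where $(X_t)$ has a unit root and $(e_t)$ is an i.i.d. sequence independent of $(X_t)$. This model attributes every persistent movement in the mean of $Y_t$ to one exogenous regressor. Their application to share prices and treasury bill rates shows how demanding that is. A drift must be removed beforehand, a unit root in the linear residuals is not rejected, and the authors point out that other macroeconomic series may belong in the relation. A band derived from (1.1) cannot tell curvature from the effect of such series.

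In this paper we study

$$Y_t=g(X_t)+\sigma(X_t)e_t+U_t,\qquad t=0,\dots,n,\tag{1.2}$$

where $U_t$ is unobserved. Subject to the conditions of Section 2, it may contain deterministic trends, breaks in trend and unknown Lipschitz functions of any number of integrated variables. Its correlation with the regressor may change at every date.

Wang and Phillips (2009b) showed that kernel regression on an integrated regressor tolerates endogeneity, and Duffy (2017) obtained uniform rates in that setting. Both assume a stationary disturbance. With an integrated disturbance, kernel regression is spurious (Phillips, 2009). Misspecified lags and proxy regressors lead to pseudo-true limits (Kasparis and Phillips, 2012; Wang, Phillips and Kasparis, 2021). Linton and Mammen (2008) filter a nonparametric regression with a stationary regressor and then solve an integral equation, an idea related to our estimator. None of these papers gives an SCB for (1.2).

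Since $a+bX_t$ can be moved between $g(X_t)$ and $U_t$, only the nonlinear part of $g$ can be recovered. For an interval $I$ with midpoint $c_I$ and for $x\in I$, let

$$\theta_I(x)=g(x)-\int \pi_x(y)g(y)\,dy,\qquad \pi_x(y)=\frac{1_I(y)}{|I|}\Big\{1+\frac{12(x-c_I)(y-c_I)}{|I|^2}\Big\}.$$

Thus $\theta_I$ is $g$ minus its least squares line on $I$. We often suppress the dependence on $I$.

Write $\mathsf F\mu(\lambda)=\int e^{-\mathrm i\lambda y}\mu(dy)$ for the Fourier transform of a measure or function. Given a kernel $K$ and a bandwidth $h$, put $K_h=K(\cdot/h)/h$ and $\mathcal K_x=K_h*(\delta_x-\pi_x)$. Let $\omega$ be the symmetric triangular probability density on $I$. Divide the sample into $q$ blocks $J_i=(t_{i-1},t_i]$ with $t_i=\lfloor in/q\rfloor$. With $d_t(\lambda)=e^{\mathrm i\lambda X_t}-e^{\mathrm i\lambda X_{t-1}}$, set

$$N_i(\lambda)=\sum_{t\in J_i}d_t(\lambda)(Y_t-Y_{t-1}),\qquad \Lambda_i(\lambda)=\sum_{t\in J_i}\omega(X_{t-1})|d_t(\lambda)|^2 .$$

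Throughout, dropping the block index means summing over it. The estimator and its block contributions are

$$\widehat\theta_I(x)=\frac1{2\pi}\int \mathsf F\mathcal K_x\,\frac{N}{\Lambda}\,d\lambda,\qquad T_i(x)=\frac1{2\pi}\int \mathsf F\mathcal K_x\,\frac{N_i-\Lambda_iN/\Lambda}{\Lambda}\,d\lambda .\tag{1.3}$$

Both are real. For a family $\mathcal I$ of intervals, we approximate the distribution of

$$\Delta_n=\max_{I\in\mathcal I}\sup_{x\in I}\frac{|\widehat\theta_I(x)-\theta_I(x)|}{\widehat s_I(x)},\qquad \widehat s_I^{\,2}(x)=\sum_{i=1}^qT_i^2(x).\tag{1.4}$$

The estimator has the form $\sum_t\{\Psi(X_t)-\Psi(X_{t-1})\}(Y_t-Y_{t-1})$ with an integrable $\Psi$. When the level $X_{t-1}$ is integrated out, the contribution of $U_t-U_{t-1}$ vanishes separately at each date and for each value of the increments. The regressor's own unit root carries out this integration approximately. For this reason no law of large numbers for the omitted variables is needed.

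Section 2 gives the conditions and the two theorems, and Section 3 constructs the bands. Section 4 contains examples, Section 5 the proofs, and Section 6 concluding remarks. Three supporting propositions are proved in the Appendix.

## 2. Main results

Let $X_0=0$, $x_t=X_t-X_{t-1}$ and $v_t=U_t-U_{t-1}$. The letters $c,C,C_p$ denote positive constants that do not depend on $n$ or $t$. The coefficients $(\phi_k)$, the law of $e_t$, the kernel and the numbers $\beta,\epsilon$ are fixed. Everything else may change with $n$.

**(C1) [Regressor process]** There is a $\sigma$-field $\mathcal E$ such that

$$x_t=a_t+\sum_{k\ge0}\phi_k\eta_{t-k},\qquad |\phi_k|\le Ce^{-ck},\qquad \sum_{k\ge0}\phi_k\ne0,$$

where $a_t$ is $\mathcal E$-measurable and $\mathsf E|a_t|^p\le C_p$ for every $p$. Given $\mathcal E$, the $\eta_t$ are independent and centred, with $\mathsf E(|\eta_t|^p\mid\mathcal E)\le C_p$ for every $p$ and $\int(1+|\lambda|)\,|\mathsf E(e^{\mathrm i\lambda\eta_t}\mid\mathcal E)|\,d\lambda\le C$. For every $\kappa>0$,

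$$\mathsf P\big(\#\{t\le n:|X_t|\le1\}\ge n^{1/2-\kappa}\big)\to1.\tag{2.1}$$

**(C2) [Omitted variables]** For all $p,k\ge1$,

$$\mathsf E|v_t|^p\le C_p,\qquad \mathsf E\big|v_t-\mathsf E(v_t\mid\mathcal E,\eta_{t-k+1},\dots,\eta_t)\big|\le Ce^{-ck}.$$

**(C3) [Regression function and noise]** For an integer $\beta\ge1$, $\|g'\|_\infty+\|g^{(\beta)}\|_\infty\le C$. The function $\sigma$ is $C$-Lipschitz and $c\le\sigma\le C$. The $e_t$ are i.i.d. with mean zero, unit variance and all moments finite, and they are independent of $\mathcal E\vee\sigma(\eta_t,t\in\mathbb Z)$.

**(C4) [Range, bandwidth and blocks]** Let $0<\epsilon\le1/10$. The family $\mathcal I$ consists of at most $n$ nonrandom closed intervals in $[-n^{1/2-\epsilon},n^{1/2-\epsilon}]$, with lengths in $[1,D]$. Moreover,

$$hD^3\le1,\qquad \sqrt n\,h^{2\beta+1}\le n^{-\epsilon},\qquad n^{\epsilon}\le q^2\le n^{1/2-\epsilon}h .$$

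**(C5) [Kernel]** The function $\mathsf FK$ is even, nonnegative, infinitely differentiable, supported in $[-1,1]$ and equal to one near zero.

**Remark 1.** One may think of $\mathcal E$ as the entire past and future of the omitted variables. If $U$ is $\mathcal E$-measurable, (C2) reduces to a moment bound. Apart from moments and (2.1), the joint law of $(a_t,v_t)_{t\le n}$ is then unrestricted. The decomposition in (C1) only has to exist: $a_t$ and $\eta_t$ are neither observed nor estimated.

Some shock peculiar to the regressor is necessary, since otherwise $U_t$ could be a nonlinear function of $X_t$. For the unit root regressors of Li et al. (2017), (2.1) follows from convergence to Brownian local time (Wang and Phillips, 2009a). Our requirements on moments, on the decay of $\phi_k$, and on the boundedness of $g'$ and $\sigma$ are stronger than theirs.

Let $\gamma_1,\dots,\gamma_q$ be i.i.d. standard normal and independent of the data. Let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile, given the data, of

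$$\Delta_n^*=\max_{I\in\mathcal I}\sup_{x\in I}\Big|\sum_{i=1}^q\gamma_iT_i(x)\Big|\Big/\widehat s_I(x).\tag{2.2}$$

**Theorem 1.** *Under (C1)–(C5), the statistics above are well defined with probability tending to one, and for every $\alpha\in(0,1)$,*

$$\mathsf P(\Delta_n\le\widehat c_\alpha)\to1-\alpha .$$

*Moreover, for every $\kappa>0$,*

$$\widehat c_\alpha\max_{I\in\mathcal I}\sup_{x\in I}\widehat s_I(x)=O_P\big\{n^\kappa(\sqrt n\,h)^{-1/2}\big\}.$$

The next theorem shows that the loss of precision caused by the restriction $hD^3\le1$ is inherent in the problem. Put

$$\rho_n=n^{-\beta/(4\beta+2)}+D^{3/2}n^{-1/4}.$$

**Theorem 2.** *Let $1\le D\le\sqrt n$ and $I=[-D/2,D/2]$. There are laws of $(X,U,e)$ and functions $g_n$ satisfying (C1)–(C3), with $X$ a standard Gaussian random walk, $U$ measurable with respect to $\mathcal E$, $\sigma\equiv1$ and $e_t$ normal, such that:*

*(i) the total variation distance between the laws of the data under $g=0$ and under $g=g_n$ tends to zero;*

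*(ii) under $g=g_n$, $\sup_{x\in I}|\theta_I(x)|\ge\rho_n/(4\log^3n)$ for large $n$.*

**Remark 2.** Suppose a band has asymptotic coverage at least $1-\alpha$ in both models of Theorem 2. Under $g=0$ it then contains both targets with probability at least $1-2\alpha-o(1)$, in which case its maximal width is at least $\rho_n/(4\log^3n)$. Likewise, no estimator of $\theta_I$ is consistent in the supremum norm in both models once $D\ge n^{1/6}\log^2n$. The bound from the first term of $\rho_n$ holds even when $U$ is observed.

## 3. Construction of SCBs

The band is computed in three steps.

1. For each $I\in\mathcal I$, evaluate (1.3) and $\widehat s_I$. The integrals run over $|\lambda|\le1/h$.
2. Simulate (2.2), using the same multipliers for all intervals, to obtain $\widehat c_\alpha$.
3. Report

$$\big[\widehat\theta_I(x)-\widehat c_\alpha\widehat s_I(x),\ \widehat\theta_I(x)+\widehat c_\alpha\widehat s_I(x)\big],\qquad x\in I\in\mathcal I.\tag{3.1}$$

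**Corollary 1.** *Assume (C1)–(C3) and (C5). Let $\epsilon$ and $\mathcal I$ be as in (C4), with $D\le n^{1/6-\epsilon}$, and take*

$$h=\min\{D^{-3},\,n^{-(1/2+\epsilon)/(2\beta+1)}\},\qquad q=\lceil n^{\epsilon/2}\rceil .$$

*Then the simultaneous coverage of (3.1) tends to $1-\alpha$, and its maximal width is $O_P(n^{\epsilon}\rho_n)$.*

Indeed, $\sqrt n\,h\ge n^{3\epsilon}$, so (C4) holds for large $n$. Also $(\sqrt n\,h)^{-1/2}\le n^{\epsilon/6}\rho_n$, and Theorem 1 applies.

**Remark 3.** Since $\epsilon$ can be arbitrarily small, Corollary 1 and Theorem 2 determine the optimal exponent of the width. If $D\le n^{1/(12\beta+6)}$, the omitted variables do not change this exponent. On longer intervals they do, and $1/6$ is the critical exponent of $D$ for shrinking bands.

**Remark 4.** The restriction on $D$ does not shorten the range over which linearity can be tested. Cover $[-n^{1/2-\epsilon},n^{1/2-\epsilon}]$ by intervals such that consecutive ones have overlapping interiors. Then $g$ is affine on the whole range exactly when every $\theta_I$ vanishes. Rejecting when (3.1) excludes zero somewhere gives a test of asymptotic size $\alpha$.

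## 4. Examples

We describe three settings covered by (C1)–(C2). No numerical study is reported.

**Example 1 (omitted integrated regressors).** Let $Z_t$ have any fixed dimension, and let $(x_t,Z_t-Z_{t-1})$ be a centred, stationary, invertible Gaussian VARMA process with nonsingular innovation covariance. Its spectral density matrix dominates $\operatorname{diag}(c,0,\dots,0)$. Hence it can be realized with $x_t=a_t+\eta_t$, where the $\eta_t$ are i.i.d. normal and independent of $\mathcal E=\sigma(a_t,Z_t;\,t\in\mathbb Z)$. Condition (2.1) holds by Remark 1. We may take

$$U_t=g_2(Z_t)+g_3(t)$$

with arbitrary Lipschitz functions $g_2$ and $g_3$. Neither $Z_t$ nor its dimension has to be known.

**Example 2 (unknown persistence).** Let $(X_t)$ satisfy (C1), and let $U_t=\varrho U_{t-1}+\varepsilon_t$ with $U_0=0$. Suppose the $\varepsilon_t$ are $\mathcal E$-measurable with uniformly bounded moments of each order. They may depend arbitrarily on each other and on $(a_t)$. We have $\|v_t\|_p\le2\sup_j\|\varepsilon_j\|_p$ for all $\varrho\in[0,1]$. The same band is therefore valid along every sequence $\varrho_n\in[0,1]$, without a preliminary cointegration test.

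**Example 3 (changing endogeneity).** Let $(X_t)$ satisfy (C1), and let $v_t=b_tx_t+\varepsilon_t$, with $\varepsilon_t$ as above and $(b_t)$ any uniformly bounded $\mathcal E$-measurable sequence. Then (C2) holds, with no smoothness of $b_t$ in time and no limit on its number of breaks.

## 5. Proofs of the main results

We bound sums whose terms have integral zero in the level of the regressor. Such zero energy sums were studied by Wang and Phillips (2011) and Duffy (2017). Here the summands vary arbitrarily with time, in the spirit of Davie (2007). We then condition on a coarse skeleton of the path to make the blocks independent, a device related to that of Berkes, Liu and Wu (2014). Calibrating a band without a limit law follows Chernozhukov, Chetverikov and Kato (2014).

Write $\zeta\prec b$ if, for all $\kappa,r>0$, $\mathsf P(|\zeta|>n^\kappa b)\le n^{-r}$ for $n\ge n_0(\kappa,r)$. Such bounds hold simultaneously for polynomially many variables. By a grid argument, they also hold uniformly in a parameter whose range and Lipschitz constant are bounded by a power of $n$. Write $\zeta=O_*(b)$ if $\zeta=O_P(n^\kappa b)$ for every $\kappa>0$. Put

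$$\ell=n/q,\qquad \tau=n^{1/4}h^{-1/2},\qquad r_n=\tau/\sqrt n=(\sqrt n\,h)^{-1/2}.$$

Condition (C4) gives

$$q/h\le n^{-\epsilon/2}\tau,\qquad h^\beta\le n^{-\epsilon/2}r_n,\qquad q^{-1/4}\le n^{-\epsilon/8}.\tag{5.1}$$

We use three published results. Let $\Gamma$ be a centred Gaussian vector in $\mathbb R^p$, $p\ge3$, with unit variances, and let $0<\delta\le1$.

**(G1)** Let $\xi_1,\dots,\xi_q$, $q\ge4$, be independent centred vectors with $|\xi_i|_\infty\le\delta$, whose sum has the covariance of $\Gamma$. The Kolmogorov distance between $|\sum_i\xi_i|_\infty$ and $|\Gamma|_\infty$ is at most $C\{\delta^2\log^7(pq)\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).

**(G2)** Let $\Gamma'$ be centred Gaussian, with covariances within $\delta$ of those of $\Gamma$. The Kolmogorov distance between $|\Gamma'|_\infty$ and $|\Gamma|_\infty$ is at most $C\delta^{1/3}\log^{2/3}(2p/\delta)$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).

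**(G3)** $\sup_a\mathsf P(||\Gamma|_\infty-a|\le\delta)\le C\delta\sqrt{\log p}$ (Theorem 3 of the same paper).

### Proof of Theorem 1

*Step 1: an exact representation.* Let $G_x(y)=-\int(y-u)_+(\delta_x-\pi_x)(du)$. Since $\delta_x-\pi_x$ annihilates affine functions and $|\pi_x|\le4/|I|$, the function $G_x$ vanishes outside $I$ and is $5$-Lipschitz. Define a Schwartz function and signed measures by

$$\Phi_x=\mathcal K_x+K_h*G_x,\qquad \nu_z=2\delta_0-\delta_z-\delta_{-z}+(|z|-|u|)_+\,du,\qquad M_i=\sum_{t\in J_i}\omega(X_{t-1})\nu_{x_t}.$$

Then $\mathsf F\Phi_x=(1+\lambda^{-2})\mathsf F\mathcal K_x$ and $\mathsf F\nu_z=2(1+\lambda^{-2})(1-\cos\lambda z)$, so that

$$\mathsf FM_i=(1+\lambda^{-2})\Lambda_i,\qquad \mathsf F\mathcal K_x/\Lambda=\mathsf F\Phi_x/\mathsf FM.\tag{5.2}$$

Write $\nabla_zf=f(\cdot+z)-f$, $\langle f,g\rangle=\int fg$ and $\Phi_{x,u}=\Phi_x(\cdot-u)$. Comparing Fourier transforms gives $\nu_z*\mathcal K_x=2\Phi_x-\Phi_x(\cdot+z)-\Phi_x(\cdot-z)$. Hence $\langle\nabla_z\Phi_{x,u},\nabla_zg\rangle=\langle\delta_u*\nu_z*\mathcal K_x,g\rangle$. Define

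$$Z_i(x,u)=\sum_{t\in J_i}\Big\{\nabla_{x_t}\Phi_{x,u}(X_{t-1})(Y_t-Y_{t-1})-\omega(X_{t-1})\langle\nabla_{x_t}\Phi_{x,u},\nabla_{x_t}g\rangle\Big\}.$$

For a signed measure $\mu$, let $\|\mu\|=\int(1+|u|)\,|\mu|(du)$ and $Z_i(x,\mu)=\int Z_i(x,u)\mu(du)$. This norm is submultiplicative under convolution. If $\|\mu\|<\infty$, Fourier inversion yields

$$\frac1{2\pi}\int\mathsf F\Phi_x\,\mathsf F\mu\,N_i\,d\lambda=Z_i(x,\mu)+\langle\mu*M_i*\mathcal K_x,g\rangle .$$

Suppose also that $\mathsf F\mu\cdot\mathsf FM=1$ on $[-1/h,1/h]$. Then $\mu*M*\mathcal K_x=\mathcal K_x$. Applying the last identity to $\mu$ and to $\mu*\mu*M_i$ gives

$$\widehat\theta_I(x)-\langle\mathcal K_x,g\rangle=Z(x,\mu),\qquad T_i(x)=Z_i(x,\mu)-Z(x,\mu*\mu*M_i).\tag{5.3}$$

*Step 2: reduction to finite memory.* Let $m=\lceil\log^2n\rceil$. Take $R=n^{1/\sqrt{p_n}}$, where $p_n\to\infty$ so slowly that the moment bounds of order $p_n$ in (C1)–(C3) are at most $n$. Then $R=n^{o(1)}$, and each variable obeying these bounds exceeds $R$ with probability $O(n^{-r})$ for every $r$. Make the following changes to the model.

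- Set $\phi_k=0$ for $k\ge m$, and truncate $a_t$ at $R$.
- Replace $v_t$ by $\mathsf E(v_t\mid\mathcal E,\eta_{t-m+1},\dots,\eta_t)$, truncated at $R$.
- Truncate $e_t$ at $R$ and recentre it.

Also multiply the $t$th summand of $N_i,\Lambda_i,M_i,Z_i$ by $\chi_t=1\{\max_{t-m<j\le t}|\eta_j|\le R\}$. This preserves (5.2) and (5.3).

With probability tending to one, all $\chi_t$ equal one, and all $X_t$ and $Y_t-Y_{t-1}$ change by at most $n^{-r}$, for any fixed $r$. Then $N_i$ and $\mathsf FM_i$ change by at most $n^{C-r}$ on $[-1/h,1/h]$. Proposition 2 below gives $\mathsf FM\ge1$ there. By (5.2), $\widehat\theta_I$ and $T_i$ therefore change by $O(n^{-10})$ uniformly. We work with the modified variables until the end of Step 4. They satisfy (2.1) with $|X_t|\le2$ in place of $|X_t|\le1$.

Adjoin $(\eta_t)_{t\le0}$ to $\mathcal E$. Put $\phi=\sum_{k<m}\phi_k$, $S_t=\phi\sum_{j=1}^t\eta_j$ and $w_t=(\eta_j,e_j)_{t-m<j\le t}$. For $t\ge m$,

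$$X_{t-1}=S_{t-m}+A_t+l(w_t),\tag{5.4}$$

where $A_t$ is $\mathcal E$-measurable and $l$ is linear in the $\eta$ coordinates. Given $\mathcal E$, the variables $x_t,v_t,\chi_t$ are functions of those coordinates. When $\chi_t=1$, each of $|x_t|,|v_t|,|e_t|,|l(w_t)|$ has a nonrandom bound $n^{o(1)}$.

*Step 3: independent blocks.* Let $\mathcal G=\mathcal E\vee\sigma(S_{t_1},\dots,S_{t_q})$. A superscript $\circ$ restricts a sum over $J_i$ to $J_i^\circ=\{t:t_{i-1}+m<t<t_i\}$. Given $\mathcal E$, the blocks of innovations are independent, and $\mathcal G$ adds one function of each block. By (5.4), sums over different $J_i^\circ$ are thus independent given $\mathcal G$.

The following propositions hold under the conditions of Theorem 1 and are proved in the Appendix. Their bounds are uniform in $I\in\mathcal I$.

**Proposition 1.** *Uniformly in $i$, $x\in I$ and $u\in\mathbb R$,*

$$|Z_i(x,u)|+|Z_i^\circ(x,u)|\prec(1+|u|)q^{-1/4}\tau,\qquad |Z(x,u)|+\Big\{\sum_iZ_i^2(x,u)\Big\}^{1/2}\prec(1+|u|)\tau .$$

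*Moreover,*

$$\sum_i\sup_{I,x,u}\frac{|Z_i(x,u)-Z_i^\circ(x,u)|+|\mathsf E\{Z_i^\circ(x,u)\mid\mathcal G\}|}{1+|u|}=O_*(q/h).$$

**Proposition 2.** *We have $\sum_i\|M_i\|^2\prec nq^{-1/2}$. There are random signed measures $\mu$ and $\bar\mu$, with $\bar\mu$ measurable with respect to $\mathcal G$, such that*

$$\|\mu\|+\|\bar\mu\|=O_*(n^{-1/2}),\qquad \|\mu-\bar\mu\|=O_*(n^{-1/2}q^{-1/4}).$$

*With probability tending to one, $\mathsf FM\ge1$ and $\mathsf F\mu\cdot\mathsf FM=1$ on $[-1/h,1/h]$, and $\bar\mu=(2\bar L)^{-1}\delta_0+\bar r(u)\,du$ with $\bar L>0$. Here $\bar L=O_*(\sqrt n)$ and $\|\bar r\|_2=O_*(n^{-1/2})$.*

Let $\mathcal N$ be a grid of pairs $(I,x)$ with mesh $n^{-C'}$, for a sufficiently large constant $C'$. Put

$$\xi_i(x)=Z_i^\circ(x,\bar\mu)-\mathsf E\{Z_i^\circ(x,\bar\mu)\mid\mathcal G\},\qquad s^2(x)=\sum_i\mathsf E\{\xi_i^2(x)\mid\mathcal G\}.$$

**Proposition 3.** $\max_{\mathcal N}\,r_n/s(x)=O_*(1)$.

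*Step 4: linearization.* Replace $Z_i^\circ$ by zero on the event that $\sup_{I,x,u}|Z_i^\circ(x,u)|/(1+|u|)>q^{-1/5}\tau$. This preserves conditional independence. The event has probability $O(n^{-r})$ for every $r$, and $Z_i^\circ$ is bounded by a power of $n$. By Markov's inequality, its first two conditional moments change by $\prec n^{-r}$, so Propositions 1 and 3 remain true.

All moments of $K$ of positive order vanish, so $|\langle\mathcal K_x,g\rangle-\theta_I(x)|\le Ch^\beta$. By (5.3), Minkowski's inequality and Proposition 1, the quantity

$$\Big|\widehat\theta_I(x)-\theta_I(x)-\sum_i\xi_i(x)\Big|+\Big[\sum_i\{T_i(x)-\xi_i(x)\}^2\Big]^{1/2}\tag{5.5}$$

is uniformly at most

$$Ch^\beta+O_*(1)\Big\{\tau\|\mu-\bar\mu\|+\frac qh\|\bar\mu\|+\tau\|\mu\|^2\Big(\sum_i\|M_i\|^2\Big)^{1/2}\Big\}.$$

By Proposition 2 and (5.1), this is $O_*(n^{-\epsilon/8}r_n)$. The same estimates applied to (5.3) give

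$$\max_I\sup_x\widehat s_I(x)=O_*(r_n).\tag{5.6}$$

Put $\delta_n=n^{-\epsilon/12}$. By Proposition 3, with probability tending to one, (5.5) is at most $\delta_ns(x)$ throughout $\mathcal N$. Also $|\xi_i(x)|\le2q^{-1/5}\tau\|\bar\mu\|$, which is at most $\delta_ns(x)$ throughout $\mathcal N$ on a $\mathcal G$-measurable event of probability tending to one. Changes of order $n^{-10}$ do not affect these conclusions, so they hold for the original $\widehat\theta_I$ and $T_i$.

*Step 5: Gaussian approximation.* Given $\mathcal G$, let $\Gamma$ be centred Gaussian with the covariance of $(\sum_i\xi_i(x)/s(x))_{\mathcal N}$, and let $F_{\mathcal G}$ be the distribution function of $|\Gamma|_\infty$. By (G1), the conditional distribution function of $\max_{\mathcal N}|\sum_i\xi_i|/s$ is uniformly within $o_P(1)$ of $F_{\mathcal G}$.

The products $\xi_i(x)\xi_i(x')/\{s(x)s(x')\}$ are bounded by $\delta_n^2$, and their conditional variances sum to at most $\delta_n^2$. By Bernstein's inequality, their sums differ from the covariances of $\Gamma$ by $O_P(\delta_n\log n)$, uniformly over pairs of grid points. By the bound on (5.5), the same holds with $T_i$ in place of $\xi_i$. Hence $\widehat s_I/s=1+O_P(\delta_n\log n)$ on $\mathcal N$. The covariances of the studentized multiplier process on $\mathcal N$ are therefore also within $O_P(\delta_n\log n)$ of those of $\Gamma$.

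By (5.2) and Proposition 2, with probability tending to one, $\widehat\theta_I$, $\theta_I$ and $T_i$ have Lipschitz constants in $x$ bounded by a power of $n$. For large $C'$, restricting (1.4) and (2.2) to $\mathcal N$ thus changes them by $O_P(n^{-1})$. In particular,

$$\Delta_n=\max_{\mathcal N}\Big|\sum_i\xi_i\Big|\Big/s+O_P(\delta_n\log^2n).$$

By (G2) and (G3), the distribution function of $\Delta_n$ given $\mathcal G$ and that of $\Delta_n^*$ given the data are both uniformly within $o_P(1)$ of $F_{\mathcal G}$.

For each small $a>0$, with probability tending to one, $\widehat c_\alpha$ therefore lies between $F_{\mathcal G}^{-1}(1-\alpha-a)$ and $F_{\mathcal G}^{-1}(1-\alpha+a)$. These bounds are $\mathcal G$-measurable and $F_{\mathcal G}$ is continuous, so $|\mathsf P(\Delta_n\le\widehat c_\alpha)-(1-\alpha)|\le a+o(1)$. This proves the first assertion. The upper bound also gives $\widehat c_\alpha=O_P(\sqrt{\log n})$, and (5.6) proves the second. $\square$

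### Proof of Theorem 2

Let $p=\lceil\log_2n\rceil$. Take mutually independent variables $a_t,\eta_t\sim N(0,1/2)$ and $e_t,\zeta_t,\gamma_{j,k}\sim N(0,1)$. Put $x_t=a_t+\eta_t$, $U_0=0$ and

$$b_t=p^{-2}\sum_{j=0}^{p-1}\gamma_{j,\lfloor(t-1)/2^j\rfloor},\qquad v_t=2b_t^*a_t+\{2-(b_t^*)^2\}^{1/2}\zeta_t,$$

where $b_t^*$ is $b_t$ clipped to $[-1,1]$. Conditions (C1) and (C2) hold with $\mathcal E=\sigma(a,\zeta,\gamma)$.

We have $2a_t=x_t+(a_t-\eta_t)$, and $a_t-\eta_t$ is standard normal and independent of $x_t$. Thus $v_t=b_t^*x_t+\sqrt2\,\zeta_t'$, with $(\zeta_t')$ i.i.d. standard normal and independent of $(X,\gamma,e)$. Since $\operatorname{var}(b_t)=p^{-3}$, we have $b_t^*=b_t$ for all $t\le n$ with probability tending to one. In proving (i) we may therefore replace $b_t^*$ by $b_t$ in this last representation.

Let $f$ be smooth, even and supported in $[-1/2,1/2]$, with $f(0)=1$. Both choices of $g_n$ below are even. Evaluating $\theta_I$ at $0$ and $\pm D/2$ shows that

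$$\sup_I|\theta_I|\ge|g_n(0)-g_n(D/2)|/2.\tag{5.7}$$

Suppose first that the first term of $\rho_n$ is the larger. Put $w=n^{-1/(4\beta+2)}$ and $g_n=w^\beta f(\cdot/w)/\log n$. Even if $U$ is observed, the Kullback–Leibler divergence is only

$$\tfrac12\sum_{t=0}^n\mathsf Eg_n^2(X_t)\le C(w^{2\beta}+\sqrt n\,w^{2\beta+1})/\log^2n\to0 .$$

Otherwise put $\varkappa=(D/\sqrt n)^{1/2}/\log^3n$ and $g_n=\varkappa D\{f(\cdot/D)-1\}$. Then $g_n(0)=g_n'(0)=0$. Telescoping over dyadic times gives

$$g_n(X_t)-g_n(X_{t-1})=x_t\sum_{j=0}^{p-1}B_{j,\lfloor(t-1)/2^j\rfloor}+E_t,\qquad B_{j,k}=g_n'(X_{2^jk})-g_n'(X_{2^{j+1}\lfloor k/2\rfloor}),$$

where $E_t=g_n(X_t)-g_n(X_{t-1})-g_n'(X_{t-1})x_t$. Given $X$, passing from $g=0$ to $g=g_n$ has the same effect on $Y$ as shifting $\gamma_{j,k}$ by $p^2B_{j,k}$ and $\zeta_t'$ by $E_t/\sqrt2$. The divergence is therefore at most

$$\tfrac12p^4\sum_{j<p}\ \sum_{k<n/2^j}\mathsf EB_{j,k}^2+\tfrac14\sum_{t\le n}\mathsf EE_t^2 .$$

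Here $B_{j,k}=0$ for even $k$, and $\mathsf EB_{j,1}^2+\mathsf EE_1^2\le C\varkappa^2$. The density of $X_t$ is at most $t^{-1/2}$. So for odd $k\ge3$ and for $t\ge2$,

$$\mathsf EB_{j,k}^2\le\{2^j(k-1)\}^{-1/2}\,2^j\|g_n''\|_2^2,\qquad \mathsf EE_t^2\le C(t-1)^{-1/2}\|g_n''\|_2^2 .$$

Since $\|g_n''\|_2^2\le C\varkappa^2/D$ and $D\le\sqrt n$, the divergence is at most $Cp^5\varkappa^2\sqrt n/D=O(1/\log n)$.

In both cases $g_n$ satisfies (C3). Pinsker's inequality gives (i), and (5.7) gives (ii). $\square$

## 6. Conclusion

Under (C1)–(C5), an unobserved unit root component peculiar to the regressor permits asymptotically exact simultaneous inference on the nonlinear part of $g$, with no stationarity or weak dependence of the omitted variables. The affine part is lost. On intervals of length $D\le n^{1/6-\epsilon}$, the optimal width acquires the term $D^{3/2}n^{-1/4}$, up to arbitrarily small powers of $n$. We have not determined the exact logarithmic factors, the weakest moment conditions, or a data-driven choice of $h$ and $q$.

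## Appendix: Technical lemmas and proofs of the propositions

We use the modified variables of Step 2. Except where (2.1) is invoked, we argue conditionally on $\mathcal E$, with constants that do not depend on it. Let $\mathcal F_t=\mathcal E\vee\sigma(\eta_j,e_j;\,j\le t)$. Terms with $t<m$ are always bounded by $m$ times their maximum, which is absorbed in the stated bounds.

**Lemma A.1.** *(i) If $\zeta$ has density and variance bounded by $C$, then $|\mathsf Ee^{\mathrm i\lambda\zeta}|\le e^{-c(\lambda^2\wedge1)}$.*

*(ii) For $k\ge1$, the density $p$ and characteristic function $\varphi$ of $S_{t+k}-S_t$ satisfy*

$$|\varphi(\lambda)|\le e^{-ck(\lambda^2\wedge1)},\quad \|p\|_\infty\le Ck^{-1/2},\quad \|p'\|_\infty\le Ck^{-1},\quad \int(\lambda^2\wedge1)|\varphi|^2\le Ck^{-3/2}.$$

**Proof.** Let $\zeta^s$ be the difference of two independent copies of $\zeta$, and choose a constant $C_1$ with $\mathsf P(|\zeta^s|\le C_1)\ge1/2$. For $\lambda\ne0$, the set $\{|y|\le C_1:1-\cos\lambda y\le a^2(\lambda^2\wedge1)\}$ has Lebesgue measure at most $Ca$. For a small constant $a$, its probability under $\zeta^s$ is at most $1/4$. Hence $1-|\mathsf Ee^{\mathrm i\lambda\zeta}|^2\ge a^2(\lambda^2\wedge1)/4$, which proves (i) and the first bound in (ii).

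For the other bounds, use the first one on $|\lambda|\le1$. On $|\lambda|>1$, apply it to $k-1$ factors of $\varphi$ and integrate the remaining factor by (C1). Fourier inversion completes the proof. $\square$

**Lemma A.2.** *Let $J\subset[m,n]$ be an interval of integers. Let $f_t(y,w)$ be functions that are nonrandom given $\mathcal E$, with $|f_t|\le b_0$. Put $\bar f_t(y)=\mathsf Ef_t(y,w_t)$ and $\Sigma=\sum_{t\in J}f_t(S_{t-m},w_t)$.*

*(i) If $f_t\ge0$ and $\int\bar f_t\le b_1$, then $\Sigma\prec b_0+|J|^{1/2}b_1$.*

*(ii) If $\int\mathsf Ef_t^2(y,w_t)\,dy\le b_2^2$ and each $\bar f_t$ has a primitive of $L^2$ norm at most $b_2$, then $\Sigma\prec b_0+|J|^{1/4}b_2$.*

**Proof.** (i) By Lemma A.1, for every $j$,

$$\mathsf E\Big\{\sum_{t\in J,\,t\ge j}f_t(S_{t-m},w_t)\,\Big|\,\mathcal F_j\Big\}\le Q:=(m+1)b_0+C|J|^{1/2}b_1 .$$

Expanding $\Sigma^k$ over ordered indices and conditioning successively, as in Khasminskii's lemma, gives $\mathsf E\Sigma^k\le k!\,Q^k$. Markov's inequality proves (i).

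(ii) Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $b$, satisfies

$$\mathsf P(|\text{final value}|\ge a,\ \text{sum of conditional variances}\le V)\le2e^{-a^2/\{2(V+ab)\}}.$$

Along each residue class modulo $m$, the variables $f_t(S_{t-m},w_t)-\bar f_t(S_{t-m})$ are martingale differences bounded by $2b_0$. By (i), their conditional variances sum to $\prec b_0^2+|J|^{1/2}b_2^2$. Their total thus obeys the required bound.

It remains to treat $\sum_{j\in J'}\bar f_{j+m}(S_j)$, where $J'=J-m$ has first element $j_0$. Define

$$H_j(y)=\sum_{k\in J',\,k\ge j}\mathsf E\bar f_{k+m}(y+S_k-S_j).$$

Since $H_j(S_j)=\bar f_{j+m}(S_j)+\mathsf E\{H_{j+1}(S_{j+1})\mid\mathcal F_j\}$, the sum equals

$$H_{j_0}(S_{j_0})+\sum_{j\in J',\,j>j_0}\big[H_j(S_j)-\mathsf E\{H_j(S_j)\mid\mathcal F_{j-1}\}\big].$$

The assumptions and Plancherel's identity give $\int|\mathsf F\bar f_t|^2/(\lambda^2\wedge1)\le Cb_2^2$. By the Cauchy–Schwarz inequality and Lemma A.1,

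$$\|H_j\|_\infty\le b_0+Cb_2\sum_{k=1}^{|J|}k^{-3/4}\le b_0+C|J|^{1/4}b_2 .$$

The $j$th conditional variance is at most $u_j(S_{j-1})$, where $u_j(y)=\mathsf E\{H_j(y+\phi\eta_j)-H_j(y)\}^2\le4\|H_j\|_\infty^2$. By Plancherel's identity and Minkowski's inequality,

$$\Big(\int u_j\Big)^{1/2}\le C\big\|(|\lambda|\wedge1)\mathsf FH_j\big\|_2\le Cb_2\sum_{k=0}^{n}\sup_\lambda(\lambda^2\wedge1)e^{-ck(\lambda^2\wedge1)}\le Cb_2\log n .$$

Part (i) gives $\sum_ju_j(S_{j-1})\prec b_0^2+|J|^{1/2}b_2^2$, and Freedman's inequality finishes the proof. $\square$

**Proof of Proposition 1.** Put $y'=y+A_t+l(w)$ and $z=x_t(w)$. By (5.4), the $t$th summand of $Z_i(x,u)$ is $f_{1t}+f_{2t}$ evaluated at $(S_{t-m},w_t)$, where

$$f_{1t}(y,w)=\chi_t\big[\nabla_z\Phi_{x,u}(y')\{\nabla_zg(y')+v_t\}-\omega(y')\langle\nabla_z\Phi_{x,u},\nabla_zg\rangle\big],$$

$$f_{2t}(y,w)=\chi_t\nabla_z\Phi_{x,u}(y')\{\sigma(y'+z)e_t-\sigma(y')e_{t-1}\}.$$

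The function $f_{2t}$ has mean zero over the $e$ coordinates. Since $\int\nabla_z\Phi_{x,u}=0$ and $\int\omega=1$,

$$\int f_{1t}(y,w)\,dy=0\quad\text{for every }t\text{ and }w.\tag{A.1}$$

The function $\nabla_zG_x$ is bounded by $5|z|$ and is supported within $|z|$ of $I$. For $|z|\le n^{o(1)}$, the definition of $\Phi_x$ therefore gives the nonrandom bounds

$$\|\nabla_z\Phi_x\|_\infty\prec h^{-1},\quad \|\nabla_z\Phi_x\|_2\prec h^{-1/2},\quad \|\nabla_z\Phi_x\|_1\prec D,\quad \int|y-c_I|\,|\nabla_z\Phi_x(y)|\,dy\prec D^2 .$$

As $g$ is Lipschitz, $|\langle\nabla_z\Phi_{x,u},\nabla_zg\rangle|\prec D\le h^{-1/3}$. Both $f_{1t}$ and $f_{2t}$ thus have supremum $\prec h^{-1}$ and $L^2(dy)$ norm $\prec h^{-1/2}$.

Let $F_t(y,w)=\int_{-\infty}^yf_{1t}(a,w)\,da$. By (A.1),

$$\|F_t\|_\infty\le\|f_{1t}\|_1\prec D,\qquad \|F_t\|_1\le\int|y'-c_I|\,|f_{1t}|\,dy\prec(1+|u|)D^2 .$$

Consequently $\|F_t\|_2\prec(1+|u|)D^{3/2}\le(1+|u|)h^{-1/2}$. Lemma A.2(ii) and (5.1) now give the bounds on $Z_i$, $Z_i^\circ$ and $Z$ for fixed $(I,x,u)$.

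The lemma also gives $\sum_i\varepsilon_iZ_i\prec(1+|u|)\tau$ for independent random signs $\varepsilon_i$, by conditioning on the signs. Given the $Z_i$, the Paley–Zygmund inequality shows that $|\sum_i\varepsilon_iZ_i|\ge\frac12(\sum_iZ_i^2)^{1/2}$ with probability at least $3/16$. This yields the bound on the sum of squares. A grid makes all these bounds uniform for $|u|\le n^3$. For larger $|u|$ they are trivial, because each summand is at most $n^{o(1)}/h$.

Only $m+1$ terms are removed from each block, so $\sum_i\sup|Z_i-Z_i^\circ|\prec q/h$.

For the conditional means, let $t\in J_i^\circ$, $k_1=t-m-t_{i-1}$ and $k_2=t_i-t$. Let $p_i,p_-,p_+$ be the densities of $S_{t_i}-S_{t_{i-1}}$, $S_{t-m}-S_{t_{i-1}}$ and $S_{t_i}-S_t$. Write $\bar w$ for $\phi$ times the sum of the $\eta$ coordinates of $w$. Given $\mathcal G$, the mean of the $t$th summand is

$$\frac{\mathsf E_w\int f_{1t}(y,w)\,p_-(y-S_{t_{i-1}})\,p_+(S_{t_i}-y-\bar w)\,dy}{p_i(S_{t_i}-S_{t_{i-1}})},$$

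where $\mathsf E_w$ integrates over the law of $w_t$. Integration by parts and Lemma A.1 bound the numerator by

$$n^{o(1)}(1+|u|)D^2\big(k_1^{-1}k_2^{-1/2}+k_1^{-1/2}k_2^{-1}\big).$$

Since $k_1+k_2\ge\ell/2$, summing over $t$ gives

$$|\mathsf E\{Z_i^\circ(x,u)\mid\mathcal G\}|\le n^{o(1)}(1+|u|)D^2Q_i,\qquad Q_i=\{\sqrt\ell\,p_i(S_{t_i}-S_{t_{i-1}})\}^{-1}.$$

By (C1) and Rosenthal's inequality, $S_{t_i}-S_{t_{i-1}}\prec\sqrt\ell$. Direct integration gives

$$\mathsf E\big[Q_i1\{|S_{t_i}-S_{t_{i-1}}|\le n^\kappa\sqrt\ell\}\big]\le2n^\kappa .$$

Hence $\sum_iQ_i=O_*(q)$. As $D^2\le1/h$, the proposition follows. $\square$

**Proof of Proposition 2.** Put $L_i=\sum_{t\in J_i}\chi_t\omega(X_{t-1})$. Lemma A.2(i) gives $L_i\prec\sqrt\ell$ and $L\prec\sqrt n$. Since $\|M_i\|\prec L_i$,

$$\sum_i\|M_i\|^2\prec\sum_iL_i^2\prec nq^{-1/2}.$$

The function $\omega-\frac141_{[-2,2]}$ has a primitive of $L^2$ norm at most $Cn^{1/4-\epsilon/2}$. By Lemma A.2(ii), $L-\frac14\sum_t\chi_t1\{|X_{t-1}|\le2\}\prec n^{1/2-\epsilon/2}$. Condition (2.1) now yields

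$$\max_I1/L=O_*(n^{-1/2}).\tag{A.2}$$

Write $\mathsf F\nu_z=2+\psi_z$ and $V_i=\sum_{t\in J_i}\chi_t\omega(X_{t-1})\psi_{x_t}$, so that $\mathsf FM=2L+V$. For $t\ge m$, let $\bar\psi_t=\mathsf E(\psi_{x_t}\mid\chi_t=1)$, and let $\bar\psi_t=0$ for $t<m$. For $t\ge m$ and given $\chi_t=1$, the variable $x_t$ has bounded density and bounded variance. Lemma A.1(i) thus gives $2+\bar\psi_t\ge c$. Also, $\bar\psi_t$ is the Fourier transform of a function that is bounded by $n^{o(1)}$ and vanishes outside $|u|\le n^{o(1)}$. Its norm in the Sobolev space $H^2(\mathbb R)$ is therefore at most $n^{o(1)}$.

For $j=0,1,2$ and fixed $\lambda$, apply Lemma A.2(ii) to $\chi_t\omega(X_{t-1})(\psi_{x_t}-\bar\psi_t)^{(j)}(\lambda)$. Because of the centring,

$$\bar f_t(y)=\mathsf E\big[\chi_t(\psi_{x_t}-\bar\psi_t)^{(j)}(\lambda)\{\omega(y+A_t+l(w_t))-\omega(y+A_t)\}\big].$$

The difference in braces has a primitive of $L^2$ norm at most $|l(w_t)|\,\|\omega\|_2$. We may thus take $b_0,b_2=n^{o(1)}$. Uniformly on $\Omega=[-2/h,2/h]$,

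$$\Big(V_i-\sum_{t\in J_i}\chi_t\omega(X_{t-1})\bar\psi_t\Big)^{(j)}\prec\ell^{1/4},$$

and the corresponding bound for the whole sample is $n^{1/4}$. By (A.2), $\inf_\Omega\mathsf FM\ge cL/2\ge1$ for all $I$ with probability tending to one. Writing $\mathcal H=H^2(\Omega)$, we also obtain

$$\|V_i\|_{\mathcal H}\prec L_i+\ell^{1/4}h^{-1/2},\qquad \|V\|_{\mathcal H}\prec\sqrt n .$$

Regard $P_i=(L_i,V_i)$ as an element of the Hilbert space $\mathbb R\times\mathcal H$. By (C4),

$$\sum_i\|P_i\|^2\prec nq^{-1/2}+q\sqrt\ell/h\le2nq^{-1/2},\qquad \sum_i\|P_i-P_i^\circ\|\prec qh^{-1/2}\le\sqrt n\,q^{-1/4}.$$

Define $(\bar L,\bar V)=\sum_i\mathsf E(P_i^\circ\mid\mathcal G)$. Conditional independence, symmetrization and the Khintchine–Kahane inequality give, for every $k\ge2$,

$$\mathsf E\Big\|\sum_i\{P_i^\circ-\mathsf E(P_i^\circ\mid\mathcal G)\}\Big\|^k\le C_k\,\mathsf E\Big(\sum_i\|P_i^\circ\|^2\Big)^{k/2}.$$

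These variables are bounded by a power of $n$, so the preceding $\prec$ bounds also control their moments. We conclude that

$$|L-\bar L|+\|V-\bar V\|_{\mathcal H}\prec\sqrt n\,q^{-1/4}.\tag{A.3}$$

Take a smooth even function $\vartheta$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Define

$$\mu=\frac{\delta_0}{2L}+r(u)\,du,\qquad \mathsf Fr(\lambda)=-\frac{\vartheta(h\lambda)V(\lambda)}{2L\{2L+V(\lambda)\}}.$$

Define $\bar\mu$ and $\bar r$ in the same way from $(\bar L,\bar V)$. Set either measure to zero if a factor in its denominator fails to be positive on $\Omega$. Outside that event, $\mathsf F\mu=1/\mathsf FM$ on $[-1/h,1/h]$.

The norm of $\mathcal H$ controls the suprema of a function and of its derivative, with a constant independent of $h\le1$. By (A.2) and (A.3), the reciprocals of $L$, $\bar L$, $2L+V$ and $2\bar L+\bar V$ are all $O_*(n^{-1/2})$ on $\Omega$. Differentiating the quotients twice gives

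$$\|\mathsf Fr\|_{H^2}+\|\mathsf F\bar r\|_{H^2}=O_*(n^{-1/2}),\qquad |L^{-1}-\bar L^{-1}|+\|\mathsf F(r-\bar r)\|_{H^2}=O_*(n^{-1/2}q^{-1/4}).$$

Finally, $\|f\|_2+\int(1+|u|)|f(u)|\,du\le C\|\mathsf Ff\|_{H^2}$ by the Cauchy–Schwarz inequality and Plancherel's identity. This gives the remaining assertions. $\square$

**Proof of Proposition 3.** Let $\Psi=\bar\mu*\Phi_x$. Given $\mathcal E$ and all the $\eta_t$, the variable $Z_i^\circ(x,\bar\mu)$ is affine in the independent $e_t$. Retaining only the variance due to those $e_t$ for which $t$ and $t+1$ lie in the same $J_i^\circ$, we obtain $s^2(x)\ge c\,\mathsf E\{W(x)\mid\mathcal G\}$, where

$$W(x)=\sum_i\ \sum_{t:\,t,t+1\in J_i^\circ}\chi_t\chi_{t+1}\{2\Psi(X_t)-\Psi(X_{t-1})-\Psi(X_{t+1})\}^2 .$$

By Proposition 2, with probability tending to one,

$$\Psi=\frac{K_h(\cdot-x)}{2\bar L}+(\bar r*K_h)(\cdot-x)+\bar\mu*K_h*(G_x-\pi_x).$$

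The second term is bounded by $\|\bar r\|_2\|K_h\|_2=O_*\{(nh)^{-1/2}\}$. The third has increments $O_*(n^{-1/2})$ over distances $n^{o(1)}$.

By (C5), $K(0)>0$. Choose $c_0$ with $K\ge K(0)/2$ on $[-c_0,c_0]$. Call $t$ *good* if $|X_t-x|\le c_0h$ and both $|x_t|$ and $|x_{t+1}|$ exceed $\sqrt h$. At a good time, $|K_h(X_{t\pm1}-x)|\le C$, because $K$ decays rapidly. Since $h\le n^{-1/(4\beta+2)}$, with probability tending to one,

$$2\Psi(X_t)-\Psi(X_{t-1})-\Psi(X_{t+1})\ge\frac{K(0)}{4\bar Lh}$$

at every good time and for every point of $\mathcal N$.

To count good times, apply Lemma A.2(ii) to $1\{|X_{t-1}-x|\le c_0h\}-2c_0h\,\omega(X_{t-1})$. We may take $b_0=C$ and $b_2=C(\sqrt h+h\sqrt D)\le2C\sqrt h$. On the event that all $\chi_t$ equal one, the number of $t<n$ with $|X_t-x|\le c_0h$ therefore differs from $2c_0hL$ by $\prec(\sqrt n\,h)^{1/2}$.

Since $x_t$ has a bounded density for $t\ge m$, Lemma A.2(i) shows that $\prec1+\sqrt n\,h^{3/2}$ of these times have an adjacent increment of size at most $\sqrt h$. A further $\prec q$ are lost at the ends of blocks. By (C4), each of these errors is smaller than $\sqrt n\,h$ by a power of $n$.

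Fix $\kappa>0$. By (A.2) and $\bar L=O_*(\sqrt n)$, the event

$$\mathcal A_n=\Big\{\min_{\mathcal N}W(x)\ge n^{-\kappa}\frac{\sqrt n\,h}{nh^2}\Big\}=\Big\{\min_{\mathcal N}W(x)\ge n^{-\kappa}r_n^2\Big\}$$

has probability tending to one. Then $\mathsf P(\mathcal A_n\mid\mathcal G)\ge1/2$ with probability tending to one, and on that event $\min_{\mathcal N}s^2(x)\ge cn^{-\kappa}r_n^2/2$. $\square$

## References

Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *The Annals of Probability* **42**, 794–817.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *The Annals of Statistics* **42**, 1787–1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

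Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability* **45**, 2309–2352.

Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *International Mathematics Research Notices*, rnm124.

Duffy, J. A. (2017). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. *Econometric Theory* **33**, 1387–1417.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability* **3**, 100–118.

Kasparis, I. and Phillips, P. C. B. (2012). Dynamic misspecification in nonparametric cointegrating regression. *Journal of Econometrics* **168**, 270–284.

Li, D., Liu, W., Wang, Q. and Wu, W. B. (2017). Simultaneous confidence bands in nonlinear regression models with nonstationarity. *Statistica Sinica* **27**, 1385–1400.

Linton, O. B. and Mammen, E. (2008). Nonparametric transformation to white noise. *Journal of Econometrics* **142**, 241–264.

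Phillips, P. C. B. (2009). Local limit theory and spurious nonparametric regression. *Econometric Theory* **25**, 1466–1497.

Wang, Q. and Phillips, P. C. B. (2009a). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. *Econometric Theory* **25**, 710–738.

Wang, Q. and Phillips, P. C. B. (2009b). Structural nonparametric cointegrating regression. *Econometrica* **77**, 1901–1948.

Wang, Q. and Phillips, P. C. B. (2011). Asymptotic theory for zero energy functionals with nonparametric regression applications. *Econometric Theory* **27**, 235–259.

Wang, Q., Phillips, P. C. B. and Kasparis, I. (2021). Latent variable nonparametric cointegrating regression. *Econometric Theory* **37**, 138–168.
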